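\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bE}{\mathbf E}
\newcommand{\bG}{\mathbf G}
\newcommand{\bI}{\mathbf I}
\newcommand{\bL}{\mathbf L}
\newcommand{\bN}{\mathbf N}
\newcommand{\bP}{\mathbf P}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bS}{\mathbf S}
\newcommand{\bW}{\mathbf W}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\be}{\mathbf e}
\newcommand{\bq}{\mathbf q}
\newcommand{\bt}{\mathbf t}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bOm}{\bm\Omega}
\newcommand{\bSig}{\bm\Sigma}
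\newcommand{\bDelta}{\bm\Delta}
\newcommand{\bPhi}{\bm\Phi}
\newcommand{\Sym}{\mathbb S}
\newcommand{\Ball}{\mathbb B}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}
\newcommand{\cX}{\mathcal X}
\newcommand{\Rem}{\mathfrak R}
\newcommand{\Tt}{\tilde{\mathbf T}}
\newcommand{\PT}{P_{\Tt}}
\newcommand{\PTp}{P_{\Tt^\perp}}
\newcommand{\PRp}{P_{\cR^\perp}}
\newcommand{\PX}{P_{\cX}}
\newcommand{\PXp}{P_{\cX^\perp}}
\newcommand{\hd}{\mathrm h}
\newcommand{\tl}{\mathrm t}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{Exact Recovery in Signed Latent Variable Graphical Models: A Short Convex Proof}
\author{Claude}
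\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Peng and Shen recently analyzed a convex estimator of a precision matrix that is the difference of a sparse matrix and a possibly indefinite low-rank matrix. Their main theorem states that, under restricted invertibility and irrepresentability, the optimizer is unique and has the correct signed graph, rank, and inertia. Their proof builds a witness in a chart of the rank-$r$ variety by Brouwer's fixed-point theorem. We give a shorter, self-contained proof that needs no chart, no fixed-point theorem, and no separate transversality estimate at a perturbed tangent space. We minimize the objective over a convex neighborhood of the target and test the optimality condition at one point, the solution of a linear system. The resulting inequality removes all false edges and all surplus eigenvalues at once, and shows that the neighborhood constraint is inactive. The only auxiliary result is an elementary matrix lemma. The hypotheses and their numerical constants are unchanged. The error bounds come out slightly smaller, the dual slack doubles, and the lower bound on edge magnitudes is needed only for the signs of the edges.
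\end{abstract}

\section{Introduction}
\label{sec:intro}

\IEEEPARstart{H}{idden} variables and linear conditioning each change the precision matrix of a Gaussian vector by a low-rank term, and the two terms have opposite signs. In the presence of both, a sparse interaction graph is observed through a precision matrix
\begin{equation*}
\bOm_0=\bS_0-\bL_0,
\end{equation*}
with $\bS_0$ sparse and $\bL_0$ symmetric, of small rank $r$, and possibly indefinite. Peng and Shen \cite{peng} estimate the two components by a log-determinant program with an $\ell_1$ penalty and a nuclear-norm penalty. Their main theorem \cite[Thm.~1]{peng} is deterministic and has explicit constants. It guarantees a unique optimizer with the signed graph of $\bS_0$ and the rank and inertia of $\bL_0$, and it is the source of their exact-recovery results for Gaussian and for contaminated samples.

The main obstacle to such a theorem is that the matrices of rank $r$ form a curved set. A common response is to construct a candidate solution on this set and then to certify that it is optimal. We ask whether that construction can be omitted without weakening the theorem, and we show that it can.

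\subsection{What Is Known}

\emph{Witnesses on a linear model.} The primal--dual witness method of Wainwright \cite{wainwright} solves a problem restricted to the true support and then checks strict dual feasibility. Ravikumar \emph{et al.} \cite{ravikumar} applied it to the graphical lasso, locating the restricted solution with Brouwer's theorem. Graczyk \emph{et al.} \cite{graczyk} treat polyhedral penalties by the same method.

\emph{Witnesses on the rank variety.} For a positive semidefinite low-rank part, Chandrasekaran, Parrilo, and Willsky \cite{cpw} pass from a nonconvex problem on the sparse and low-rank varieties to a problem on tangent spaces, and from there to the convex program. Related models are analyzed along these lines in \cite{taeb,engelke}. Peng and Shen \cite[Apps.~B and~C]{peng} work instead in an explicit chart of the variety. Theirs is the only earlier proof of \cite[Thm.~1]{peng} that we know of, and it is the closest work to ours.

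\emph{Linearization and partial smoothness.} Bach \cite{bach} and Lee, Sun, and Taylor \cite{lee} prove rank consistency for nuclear-norm penalized least squares by comparison with a linearized problem. Vaiter, Peyr\'e, and Fadili \cite{vaiter} prove model consistency for least squares with any partly smooth convex penalty \cite{lewis}. They minimize over the model manifold and pass to a limit, so their constants are not explicit. In nonsmooth optimization, Davis, Drusvyatskiy, and Jiang \cite{ddj} use an \emph{aiming} inequality: near a critical point, subgradients correlate positively with the displacement from the active manifold.

\subsection{What Is Missing}

These results do not provide a direct route to the explicit theorem of \cite{peng}. Its existing proof spends most of its effort on three tasks.

\emph{(G1) Existence on a curved set.} The witness solves nonlinear stationarity equations. Producing it takes a chart, the continuity of the range projector and of the matrix sign in that chart, and Brouwer's theorem.

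\emph{(G2) Two tangent spaces.} The assumptions refer to the tangent space at the target, and the optimality conditions to the tangent space at the witness. Passing between the two projectors creates additional error terms in both the primal and the dual estimates.

\emph{(G3) Uniqueness.} A further perturbation estimate is needed to show that the tangent space at the witness is still transverse to the sparse model.

\subsection{Approach}

\emph{Convex localization (G1).} We minimize the objective over a compact convex neighborhood of the target, with no constraint on support or rank. A minimizer exists by compactness. Let $\hat\bu$ be its displacement from the target, and let $\bt$ collect its false edges and the part of its low-rank component carried by the $p-r$ eigenvalues of smallest modulus.

\emph{One linear system (G2).} We freeze the subgradient, the Taylor remainder, and the curvature term at their values at $\hat\bu$. The stationarity equations on the model space of the \emph{target} then become linear, and their solution $\bw$ is interior to the neighborhood. Testing the optimality of $\hat\bu$ against $\bw$ gives
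\begin{equation*}
\langle\cM(\hat\bu-\bw),\hat\bu-\bw\rangle+\tfrac\alpha2J(\bt)\le0,
\end{equation*}
where $\cM\succeq0$ is the Fisher information, $J$ the penalty, and $\alpha$ the irrepresentability margin. It follows that $\bt=0$ and then that $\hat\bu=\bw$.

\emph{The same system again (G3).} Two distinct minimizers would span a line that crosses the boundary of the neighborhood. The crossing point would solve a linear system of the same form and would therefore be interior.

Several ingredients are borrowed. The formulation, the gradient expansion, and the way the two assumptions act on the linear system follow \cite{peng}, and before it \cite{wainwright,ravikumar,cpw}. Quadratic bounds on the normal component of a nearby rank-$r$ matrix appear in \cite{cpw,peng}. Our bound on subspace angles is of Davis--Kahan type \cite{daviskahan} and uses a pseudoinverse as in \cite{peng}. Localizing a convex objective is standard (see, e.g., \cite{rothman}), and so is moving along a null direction in the study of lasso solutions \cite{tibshirani}. The term $J(\bt)$ is an explicit counterpart of the aiming inequality of \cite{ddj}. What we add is the choice of the test point $\bw$, which lets one variational inequality replace the witness construction.

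\subsection{Contributions}

\begin{enumerate}
\item \emph{A short proof} (Appendices~\ref{app:tools} and~\ref{app:proof}). We derive every assertion of \cite[Thm.~1]{peng} from Weyl's inequality, Sylvester's law of inertia, and first-order optimality for convex functions. No result of \cite{peng} is invoked.
\item \emph{Slightly stronger conclusions} (Theorem~\ref{thm:main}). The error constants $2$ and $8/3$ both become $3/2$, and the dual slack $\alpha/4$ becomes $\alpha/2$. Only the signs of the edges require a lower bound on their magnitudes.
\end{enumerate}

\subsection{Scope}

The recovery theorem is due to Peng and Shen; our contribution is its proof. We do not revisit their concentration bounds, converses, or robustness analysis. The improvement in the constants does not change the order of the sample size that the theorem requires.

\subsection{Organization}

Section~\ref{sec:model} fixes the setting. Section~\ref{sec:recovery} states the theorem and compares the two proofs, and Section~\ref{sec:conclusion} summarizes. Appendix~\ref{app:tools} proves the matrix lemma, and Appendix~\ref{app:proof} proves the theorem.

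\section{Model, Estimand, and Estimator}
\label{sec:model}

We keep the symbols of \cite{peng} wherever possible, so that the two statements can be compared term by term.

\subsection{Notation}

The space $\Sym^p$ of real symmetric $p\times p$ matrices carries the trace inner product, and $\Sym^p\times\Sym^p$ carries the sum of the inner products of its factors. We use the spectral norm $\|\cdot\|_2$, the Frobenius norm $\|\cdot\|_F$, the nuclear norm $\|\cdot\|_*$, and
\[
\|\bX\|_\infty\triangleq\max_{i,j}|X_{ij}|,\qquad
\|\bX\|_{1,\mathrm{off}}\triangleq\sum_{i\ne j}|X_{ij}|.
\]
Orthogonal projection onto a subspace $\mathcal V$ is written $P_{\mathcal V}$, the pseudoinverse is $\bX^\dagger$, and $|\bX|\triangleq(\bX^2)^{1/2}$. The inertia of $\bX$ records how many of its eigenvalues are positive and how many are negative.

\subsection{Sparse-Plus-Signed-Low-Rank Target}

Fix $\bSig_0\succ0$ and a decomposition
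\[
\bOm_0\triangleq\bSig_0^{-1}=\bS_0-\bL_0,\qquad \bS_0,\bL_0\in\Sym^p.
\]
Put $r\triangleq\rank\bL_0$ and $\omega_-\triangleq\lambda_{\min}(\bOm_0)$. The edge set is $\cE\triangleq\{(i,j):i\ne j,\ (\bS_0)_{ij}\ne0\}$, and $d$ is its maximal degree. Adding the diagonal positions to $\cE$ gives a set $\cR$ of cardinality $m$. The letter $\cR$ also denotes the subspace of $\Sym^p$ supported on this set. The estimand consists of the signed set $\cE$ and the rank and inertia of $\bL_0$.

\subsection{Congruence Penalty and the Estimator}

Fix $\lambda,\gamma>0$ and $\bB\succ0$. Let $b_-\triangleq\lambda_{\min}(\bB)$ and $\cD(\bL)\triangleq\bB\bL\bB$. The input is any $\hat\bSig\in\Sym^p$, with error $\bW\triangleq\hat\bSig-\bSig_0$. In \cite{peng}, $\hat\bSig$ is a measure-transformed covariance and $\bB$ encodes side information; neither choice matters here. The estimator solves
\begin{equation}
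\min_{\bS,\bL\in\Sym^p}\ f(\bS-\bL)+\lambda\|\bS\|_{1,\mathrm{off}}+\gamma\|\cD(\bL)\|_*,
\label{eq:estimator}
\end{equation}
where $f(\bOm)\triangleq\tr(\bOm\hat\bSig)-\log\det\bOm$ for $\bOm\succ0$, and $f\triangleq+\infty$ otherwise. On its domain, $f$ is strictly convex with gradient $\hat\bSig-\bOm^{-1}$.

\section{Exact Recovery of the Signed Graph, Rank, and Inertia}
\label{sec:recovery}

\subsection{Model Spaces and Recovery Conditions}

\emph{Reparametrization.} In the variable $\bx=(\bS,\bN)$ with $\bN=\cD(\bL)$, the objective of \eqref{eq:estimator} is $F(\bx)\triangleq f(\cA\bx)+J(\bx)$, where
\[
\cA\bx\triangleq\bS-\cD^{-1}\bN,\qquad
J(\bx)\triangleq\lambda\|\bS\|_{1,\mathrm{off}}+\gamma\|\bN\|_*.
\]
The adjoint of $\cA$ is $\cA^*\bX=(\bX,-\cD^{-1}\bX)$. The target is $\bx_0\triangleq(\bS_0,\bN_0)$ with $\bN_0\triangleq\cD(\bL_0)$, and $\nu$ denotes the smallest modulus of a nonzero eigenvalue of $\bN_0$.

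\emph{Model space.} Let $\bP_0$ be the orthogonal projector onto $\range(\bN_0)$, and let $\bQ_0\triangleq\bI-\bP_0$. The tangent space at $\bN_0$ is $\Tt\triangleq\{\bX\in\Sym^p:\bQ_0\bX\bQ_0=0\}$, so that
\begin{equation}
\begin{aligned}
\PTp\bX&=\bQ_0\bX\bQ_0,\\
\PT\bX&=\bP_0\bX\bP_0+\bP_0\bX\bQ_0+\bQ_0\bX\bP_0.
\end{aligned}
\label{eq:blocks}
\end{equation}
The model space $\cX\triangleq\cR\times\Tt$ contains $\bx_0$. Pairs of matrices are measured by
\[
\|(\bA,\bY)\|_g\triangleq\max\{\|\bA\|_\infty/\lambda,\ \|\bY\|_2/\gamma\}.
\]
With $\cI\bX\triangleq\bSig_0\bX\bSig_0$, the Fisher information and its restriction to $\cX$ are the positive semidefinite operators
\[
\cM\triangleq\cA^*\cI\cA,\qquad \cH\triangleq\PX\cM|_{\cX}.
\]
The next two conditions are Assumptions~1 and~2 of \cite{peng}.

\begin{assumption}[Restricted invertibility]
\label{ass:invert}
The operator $\cH$ has an inverse on $\cX$. Its norm induced by $\|\cdot\|_g$ is denoted by $\kappa_H\triangleq\|\cH^{-1}\|_{g\to g}$.
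\end{assumption}

\begin{assumption}[Irrepresentability]
\label{ass:irrep}
There is $\alpha\in(0,1]$ such that every $\bq\in\cX$ satisfies
\[
\|\PXp\cM\cH^{-1}\bq\|_g\le(1-\alpha)\|\bq\|_g.
\]
\end{assumption}

\subsection{Main Result}

The hypotheses involve the same scalars as in \cite{peng}:
\begin{equation}
\begin{gathered}
\varrho\triangleq2\kappa_H,\qquad h\triangleq(d+1)\lambda+\gamma/b_-^2,\\
\xi\triangleq\varrho\gamma/\nu,\qquad \zeta\triangleq\varrho h/\omega_-,\\
\Lambda\triangleq\max\{\lambda^{-1},\,4b_-^{-2}\gamma^{-1}\}/\omega_-,\\
\mathfrak n\triangleq16\xi^2+\zeta(3\zeta+19\xi)\Lambda,\qquad
\varepsilon_W\triangleq\|\cA^*\bW\|_g.
\end{gathered}
\label{eq:scalars}
\end{equation}

\begin{theorem}[Exact recovery]
\label{thm:main}
Let $r\ge1$. In addition to Assumptions~\ref{ass:invert} and~\ref{ass:irrep}, assume
\[
\text{(C1) }\xi\le\tfrac1{32},\ \zeta\le\tfrac14;\quad
\text{(C2) }\varepsilon_W\le\tfrac\alpha{12};\quad
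\text{(C3) }\mathfrak n\le\tfrac\alpha8.
\]
Then exactly one pair $(\hat\bS,\hat\bL)$ minimizes \eqref{eq:estimator}, and it has the following properties.
\begin{enumerate}
\item[(a)] $\hat\bS$ vanishes outside $\cR$, and $\sign\hat S_{ij}=\sign(\bS_0)_{ij}$ whenever $|(\bS_0)_{ij}|>\frac32\kappa_H\lambda$. In particular, every edge has the correct sign if
\[
\text{(C4) }\min_{(i,j)\in\cE}|(\bS_0)_{ij}|>2\kappa_H\lambda.
\]
\item[(b)] $\hat\bL$ and $\bL_0$ have the same rank and the same inertia.
\item[(c)] The errors satisfy
\begin{align*}
\|\hat\bS-\bS_0\|_\infty&\le\tfrac32\kappa_H\lambda,\\
\|\cD(\hat\bL-\bL_0)\|_2&\le\tfrac32\kappa_H\gamma,\\
\|\hat\bS-\bS_0\|_F&\le\tfrac32\sqrt m\,\kappa_H\lambda,\\
\|\hat\bL-\bL_0\|_F&\le\tfrac32\sqrt{2r}\,\kappa_H\gamma/b_-^2.
\end{align*}
\item[(d)] Let $\hat\bG\triangleq\hat\bSig-(\hat\bS-\hat\bL)^{-1}$, and let $\hat{\mathbf T}$ be the tangent space at $\cD(\hat\bL)$. Then
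\begin{align*}
\|\PRp\hat\bG\|_\infty&\le(1-\tfrac\alpha2)\lambda,\\
\|P_{\hat{\mathbf T}^\perp}\cD^{-1}\hat\bG\|_2&\le(1-\tfrac\alpha2)\gamma.
\end{align*}
\end{enumerate}
\end{theorem}

Theorem~1 of \cite{peng} assumes all of (C1)--(C4). It has the constant $2$ in the bounds for $\hat\bS$, the constant $8/3$ in the bounds for $\hat\bL$, and $\alpha/4$ in (d). It is therefore contained in Theorem~\ref{thm:main}.

\emph{Proof outline.} Lemma~\ref{lem:split} splits any matrix near $\bN_0$ into a rank-$r$ head and a small tail, and bounds the tangential part of its nuclear-norm subgradients. Appendix~\ref{app:proof} then takes a minimizer over a neighborhood of $\bx_0$ (Step~1), solves a linear system (Step~2), and shows that the two points coincide (Step~3). Uniqueness is a second application of Step~2. Table~\ref{tab:compare} lists what replaces each part of the original argument.

\begin{table}[!t]
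\centering
\caption{Ingredients of the two proofs.}
\label{tab:compare}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}p{0.2\columnwidth}p{0.37\columnwidth}p{0.32\columnwidth}@{}}
\toprule
Task & Proof in \cite{peng} & Present proof\\
\midrule
Existence & Chart, continuity in the chart, Brouwer's theorem & Minimum on a compact set\\
Support, rank & Built into a witness that is then certified & Forced by \eqref{eq:key}\\
Stationarity & Nonlinear, on a moving tangent space & Linear, on $\cX$\\
Optimality & Certificate lemma & Interior minimum\\
Uniqueness & Transversality estimate at the witness & Step~2 reused\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}[No low-rank component]
For $r=0$, put $\xi=0$. Define the head of every $\bN$ to be $0$ and its tail to be $\bN$, so that $\bQ=\bI$, and call only $\bPhi=0$ admissible in Step~2. Since $\Tt=\{0\}$, the bounds supplied by Lemma~\ref{lem:split} are trivial, and Appendix~\ref{app:proof} applies as written.
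\end{remark}

\section{Conclusion}
\label{sec:conclusion}

The exact-recovery theorem of Peng and Shen follows from one variational inequality on a convex neighborhood of the target. The curvature of the rank-$r$ variety enters only through three matrix identities, displayed in \eqref{eq:id1} and \eqref{eq:id23}. The two second-order terms are still bounded in spectral norm. Whether entrywise estimates for them can close the sample-size gap identified in \cite{peng} is not settled here.

\appendices

\section{Deterministic Tools}
\label{app:tools}

We rely on the following textbook facts.

\emph{Eigenvalues} \cite{horn}. The ordered eigenvalues of $\bX,\bY\in\Sym^p$ differ by at most $\|\bX-\bY\|_2$ (Weyl). The congruence $\cD$ preserves rank and inertia (Sylvester).

\emph{Optimality} \cite[Thms.~23.8 and~27.4]{rockafellar}. Let $C$ be a convex subset of the open set $\{\bx:\cA\bx\succ0\}$. If $\hat\bx$ minimizes $F$ on $C$, then some $\bz\in\partial J(\hat\bx)$ satisfies $\langle\cA^*\nabla f(\cA\hat\bx)+\bz,\hat\bx-\bx\rangle\le0$ for all $\bx\in C$.

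\emph{Subgradients.} Each $\bz\in\partial J(\bS,\bN)$ has the form $(\lambda\bZ_S,\gamma\bZ)$, where
\begin{equation}
\begin{gathered}
\|\bZ_S\|_\infty\le1,\qquad (\bZ_S)_{ij}S_{ij}=|S_{ij}|\quad(i\ne j),\\
\|\bZ\|_2\le1,\qquad \langle\bZ,\bN\rangle=\|\bN\|_*.
\end{gathered}
\label{eq:subgrad}
\end{equation}
Expand the last equality in an orthonormal eigenbasis of $\bN$. It forces $\bv^\top\bZ\bv=\sign\mu$ for each eigenpair $(\mu,\bv)$ with $\mu\ne0$. Equality in the Cauchy--Schwarz inequality then gives
\begin{equation}
\bZ\bv=(\sign\mu)\bv,\qquad\text{hence}\qquad \bZ\bN=|\bN|=\bN\bZ.
\label{eq:commute}
\end{equation}

\begin{lemma}[Head and tail of a nearby matrix]
\label{lem:split}
Let $\xi\le\frac14$, and let $\bN\in\Sym^p$ satisfy $\|\bN-\bN_0\|_2\le\xi\nu$. Let $\bQ$ be the spectral projector of $\bN$ for the interval $[-\xi\nu,\xi\nu]$. Define the tail $\bN_\tl\triangleq\bN\bQ$ and the head $\bN_\hd\triangleq\bN-\bN_\tl$.
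\begin{enumerate}
\item[(i)] The head has the rank and inertia of $\bN_0$, and
\[
\|\PTp\bN_\hd\|_2\le\tfrac43\xi^2\nu.
\]
\item[(ii)] Every $\bZ\in\partial\|\bN\|_*$ satisfies
\[
\|\PT\bZ\|_2\le1+4\xi^2,\qquad \|\bQ(\PT\bZ)\bQ\|_2\le12\xi^2.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\bE\triangleq\bN-\bN_0$, and note that $\bN\bQ_0=\bE\bQ_0$.

(i) By Weyl's inequality, the $p-r$ zero eigenvalues of $\bN_0$ move within $[-\xi\nu,\xi\nu]$, while the other $r$ keep their signs and have modulus at least $\frac34\nu>\xi\nu$. This gives the rank, the inertia, and $\|\bN_\hd^\dagger\|_2\le4/(3\nu)$. Since $\bN_\hd=\bN\bN_\hd^\dagger\bN$, the bound follows from
\begin{equation}
\bQ_0\bN_\hd\bQ_0=\bQ_0\bE\,\bN_\hd^\dagger\,\bE\bQ_0.
\label{eq:id1}
\end{equation}

(ii) From $\bP_0=\bN_0^\dagger(\bN-\bE)$ and $\bN\bZ=\bZ\bN$ we obtain
\begin{equation}
\begin{aligned}
\bP_0\bQ&=\bN_0^\dagger(\bN_\tl-\bE\bQ),\\
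\bP_0\bZ\bQ_0&=\bN_0^\dagger(\bZ\bE-\bE\bZ)\bQ_0.
\end{aligned}
\label{eq:id23}
\end{equation}
As $\|\bN_0^\dagger\|_2=1/\nu$, both matrices have spectral norm at most $2\xi$. For a unit vector $\bv$, let $a\triangleq\|\bP_0\bv\|_2$ and $b\triangleq\|\bQ_0\bv\|_2$. By \eqref{eq:blocks},
\[
|\bv^\top(\PT\bZ)\bv|\le a^2+4\xi ab.
\]
The right side is at most $a^2+b^2+4\xi^2a^2\le1+4\xi^2$. If $\bv\in\range(\bQ)$, then $a\le2\xi$, and it is at most $12\xi^2$.
\end{proof}

\section{Proof of the Recovery Theorem}
\label{app:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 0: norms and constants.} By \eqref{eq:blocks}, $\PXp$ has norm at most $1$ with respect to $\|\cdot\|_g$, so $\PX$ has norm at most $2$. We have $\|\bX\|_\infty\le\|\bX\|_2$ and $\|\cD^{-1}\bX\|_2\le\|\bX\|_2/b_-^2$. For $\bA\in\cR$, summing along rows gives $\|\bA\|_2\le(d+1)\|\bA\|_\infty$. Hence
\begin{equation}
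\begin{aligned}
\|\cA^*\bX\|_g&\le\omega_-\Lambda\|\bX\|_2&&(\bX\in\Sym^p),\\
\|\cA\bu\|_2&\le h\|\bu\|_g&&(\bu\in\cR\times\Sym^p).
\end{aligned}
\label{eq:norms}
\end{equation}
Put $\varepsilon\triangleq\varepsilon_W+\frac43\zeta(\zeta+\xi)\Lambda$. Conditions (C2) and (C3) are used only through
\begin{equation}
3\varepsilon+16\xi^2\le3\varepsilon_W+\tfrac43\mathfrak n\le\tfrac\alpha2.
\label{eq:budget}
\end{equation}

\emph{Step 1: a minimizer near the target.} Consider the compact convex set
\[
\Ball\triangleq\{\bu\in\Sym^p\times\Sym^p:\ \|\bu\|_g\le\varrho,\ \|\cA\bu\|_2\le\varrho h\}.
\]
Since $\varrho h=\zeta\omega_-$, we have $\bOm_0+\cA\bu\succeq\frac34\omega_-\bI$ on $\Ball$. Thus $F$ is continuous on $\bx_0+\Ball$ and attains its minimum there at some $\hat\bx=\bx_0+\hat\bu=(\hat\bS,\hat\bN)$. With $\hat\bG\triangleq\nabla f(\cA\hat\bx)$, there is $\bz=(\lambda\bZ_S,\gamma\bZ)\in\partial J(\hat\bx)$ such that
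\begin{equation}
\langle\cA^*\hat\bG+\bz,\ \hat\bu-\bw\rangle\le0\qquad\text{for all }\bw\in\Ball.
\label{eq:vi}
\end{equation}
Because $\varrho\gamma=\xi\nu$, Lemma~\ref{lem:split} applies to the second component of every point of $\bx_0+\Ball$. Let $\bQ$, $\hat\bN_\hd$, and $\hat\bN_\tl$ be the projector, head, and tail of $\hat\bN$.

Let $\bDelta\triangleq\cA\hat\bu$. Using $(\bOm_0+\bDelta)^{-1}=\bSig_0-\bSig_0\bDelta(\bOm_0+\bDelta)^{-1}$ twice gives $\hat\bG=\bW+\cI\bDelta-\Rem$, where
\begin{equation}
\Rem\triangleq(\bSig_0\bDelta)^2(\bOm_0+\bDelta)^{-1},\qquad
\|\Rem\|_2\le\frac{4\zeta^2}{3\omega_-}.
\label{eq:rem}
\end{equation}
From now on, $\bz$ and $\Rem$ are held fixed. The affine map
\[
\cG(\bu)\triangleq\cM\bu+\cA^*(\bW-\Rem)
\]
satisfies $\cG(\hat\bu)=\cA^*\hat\bG$.

\emph{Step 2: a linear system.} Call $\bPhi\in\Tt^\perp$ \emph{admissible} if $\|\bPhi\|_2\le\frac43\xi^2\nu=\frac43\xi\varrho\gamma$. We claim that, for admissible $\bPhi$, the system
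\begin{equation}
\PXp\bw=(0,\bPhi),\qquad \PX\big(\cG(\bw)+\bz\big)=0
\label{eq:system}
\end{equation}
has exactly one solution, and that it is an interior point of $\Ball$.

Let $\be\triangleq\cG((0,\bPhi))=\cA^*(\bW-\Rem-\cI\cD^{-1}\bPhi)$ and $\bq\triangleq\PX(\bz+\be)$. By Assumption~\ref{ass:invert}, the only solution is
\begin{equation}
\bw=(0,\bPhi)-\cH^{-1}\bq,\quad\text{with}\quad
\cG(\bw)=\be-\cM\cH^{-1}\bq.
\label{eq:solution}
\end{equation}
Since $\gamma/b_-^2\le h$,
\[
\|\cI\cD^{-1}\bPhi\|_2\le\frac{\|\bPhi\|_2}{b_-^2\omega_-^2}\le\frac{4\xi\zeta}{3\omega_-}.
\]
Together with \eqref{eq:norms} and \eqref{eq:rem}, this gives $\|\be\|_g\le\varepsilon$. By \eqref{eq:subgrad}, Lemma~\ref{lem:split}(ii), and \eqref{eq:budget},
\begin{align}
\|\bq\|_g&\le1+4\xi^2+2\varepsilon\le\tfrac43,\label{eq:q}\\
\|\bw\|_g&\le\tfrac43\xi\varrho+\tfrac43\kappa_H\le\tfrac32\kappa_H<\varrho.\label{eq:w}
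\end{align}
The first component of $\bw$ lies in $\cR$, so \eqref{eq:norms} also yields $\|\cA\bw\|_2<\varrho h$. This proves the claim.

\emph{Step 3: the minimizer solves the system.} Take $\bPhi\triangleq\PTp\hat\bN_\hd$, which is admissible by Lemma~\ref{lem:split}(i). Let $\bw$ solve \eqref{eq:system}, and put $\by=(\bY_1,\bY_2)\triangleq\cG(\bw)$. Assumption~\ref{ass:irrep}, \eqref{eq:solution}, and \eqref{eq:q} give
\[
\|\PXp\by\|_g\le\varepsilon+(1-\alpha)\|\bq\|_g\le1-\alpha+3\varepsilon+4\xi^2.
\]
By \eqref{eq:system}, $\bY_2=\PTp\bY_2-\gamma\PT\bZ$. Lemma~\ref{lem:split}(ii) and \eqref{eq:budget} therefore imply
\begin{equation}
\|\PRp\bY_1\|_\infty\le(1-\tfrac\alpha2)\lambda,\quad
\|\bQ\bY_2\bQ\|_2\le(1-\tfrac\alpha2)\gamma.
\label{eq:slack}
\end{equation}

Collect the false edges and the tail in $\bt\triangleq(\PRp\hat\bS,\hat\bN_\tl)$. The first component has zero diagonal, and the second equals $\bQ\hat\bN_\tl\bQ$. By \eqref{eq:commute}, $\langle\bZ,\hat\bN_\tl\rangle=\tr(|\hat\bN|\bQ)=\|\hat\bN_\tl\|_*$. Hence \eqref{eq:subgrad}, \eqref{eq:slack}, and H\"older's inequality give
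\[
\langle\bz,\bt\rangle=J(\bt),\qquad
|\langle\by,\bt\rangle|\le(1-\tfrac\alpha2)J(\bt).
\]
Since $\bx_0\in\cX$, our choice of $\bPhi$ ensures that
\[
\PXp(\hat\bu-\bw)=\big(\PRp\hat\bS,\ \PTp(\hat\bN-\hat\bN_\hd)\big)=\PXp\bt.
\]
Moreover, $\by+\bz\in\cX^\perp$ by \eqref{eq:system}, and $\cA^*\hat\bG=\by+\cM(\hat\bu-\bw)$. As $\bw\in\Ball$, inequality \eqref{eq:vi} now reads
\begin{equation}
\begin{aligned}
0&\ge\langle\cM(\hat\bu-\bw),\hat\bu-\bw\rangle+\langle\by+\bz,\bt\rangle\\
&\ge\langle\cM(\hat\bu-\bw),\hat\bu-\bw\rangle+\tfrac\alpha2J(\bt).
\end{aligned}
\label{eq:key}
\end{equation}
Both terms in the last line are nonnegative, so both vanish. From $J(\bt)=0$ we get $\bt=0$, and thus $\hat\bu-\bw\in\cX$. Since $\cH$ is positive definite on $\cX$, it follows that $\hat\bu=\bw$.

In particular, $\hat\bu$ is interior to $\Ball$. So $\hat\bx$ is a local, and hence global, minimizer of the convex function $F$, and \eqref{eq:vi} becomes
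\begin{equation}
\by=\cG(\hat\bu)=\cA^*\hat\bG=-\bz.
\label{eq:kkt}
\end{equation}
The identity $\bt=0$ says that $\hat\bS\in\cR$ and $\hat\bN=\hat\bN_\hd$. Thus $\bQ$ is the projector onto $\ker\hat\bN$ and has rank $p-r$.

\emph{Step 4: uniqueness.} Suppose that $\bx'=(\bS',\bN')\ne\hat\bx$ also minimizes $F$. Strict convexity of $f$ gives $\cA\bx'=\cA\hat\bx$, so optimality at $\bx'$ gives $\bz=-\cA^*\hat\bG\in\partial J(\bx')$. By \eqref{eq:slack} and \eqref{eq:kkt},
\[
\|\PRp\bZ_S\|_\infty<1,\qquad \|\bQ\bZ\bQ\|_2<1.
\]
The first bound and \eqref{eq:subgrad} force $\bS'\in\cR$. If $\bv$ is an eigenvector of $\bN'$ with nonzero eigenvalue, then $\bZ\bv=\pm\bv$ by \eqref{eq:commute}. Since $\bZ$ commutes with $\hat\bN$, it commutes with $\bQ$, and so $(\bQ\bZ\bQ)\bQ\bv=\pm\bQ\bv$. The second bound forces $\bQ\bv=0$. Hence $\bQ\bN'=0$.

Every point of the line through $\hat\bx$ and $\bx'$ therefore has first component in $\cR$, second component of rank at most $r$, and the same image under $\cA$. Since $\Ball$ is compact, this line contains a point $(\bar\bS,\bar\bN)=\bx_0+\bar\bu$ with $\bar\bu$ on the boundary of $\Ball$. By Lemma~\ref{lem:split}(i), the head of $\bar\bN$ already has rank $r$. So $\bar\bN$ equals its head, and $\bar\bPhi\triangleq\PTp\bar\bN$ is admissible. Now
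\[
\PXp\bar\bu=(0,\bar\bPhi),\qquad \cG(\bar\bu)=\cG(\hat\bu)=-\bz.
\]
Thus $\bar\bu$ solves \eqref{eq:system} for $\bar\bPhi$. By Step~2 it is interior to $\Ball$, a contradiction.

\emph{Step 5: conclusions.} The unique minimizer of \eqref{eq:estimator} is $(\hat\bS,\hat\bL)$ with $\hat\bL\triangleq\cD^{-1}\hat\bN$. The first two bounds in (c) are \eqref{eq:w} with $\bw=\hat\bu$. The other two follow because $\hat\bS-\bS_0$ has at most $m$ nonzero entries, $\rank(\hat\bL-\bL_0)\le2r$, and $\|\hat\bL-\bL_0\|_2\le\|\hat\bN-\bN_0\|_2/b_-^2$. Part (a) follows from $\hat\bS\in\cR$ and the first bound in (c). Part (b) follows from $\hat\bN=\hat\bN_\hd$, Lemma~\ref{lem:split}(i), and Sylvester's law. Finally, \eqref{eq:kkt} gives $(\bY_1,\bY_2)=(\hat\bG,-\cD^{-1}\hat\bG)$, and $P_{\hat{\mathbf T}^\perp}\bX=\bQ\bX\bQ$, so (d) is \eqref{eq:slack}.
\end{proof}

\end{document}
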